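# Optimal Extrapolation in the Method of Regularization and the Number of Parameters It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear combinations of Tikhonov approximations with positive parameters are considered for solutions in a source set of known order $p\ge 2$ and data with known error level $\delta$. It is shown that a finite combination attains the optimal error bound $\delta^{p/(p+1)}$, with constant one, for all operators simultaneously, and that the least number of terms which permits this is
$$\frac p\pi\log\frac p{\log p}+O(p).$$
The number needed to come within a factor $1+\varepsilon$ is determined to the same precision. For operators whose spectrum is sufficiently dense near zero, and for small $\delta$, the lower bound persists when parameters and coefficients are chosen with knowledge of the solution. Richardson's coefficients lose a factor of order at least $p^{1/2}$, however many terms are used.

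## 1. Introduction

Suppose $T$ is a bounded linear operator from a Hilbert space $H_1$ to a Hilbert space $H_2$. We write $T^\dagger$ for its Moore–Penrose inverse and $|T|=(T^*T)^{1/2}$. The problem is to approximate $u=T^\dagger b$ from a vector $y$ with $\|Tu-y\|\le\delta$. Tikhonov's approximation is $(T^*T+\beta I)^{-1}T^*y$, and the parameter $\beta>0$ trades accuracy against stability. To improve this trade, Groetsch and King [2] studied the operators
$$R_\beta=\sum_{i=1}^n a_i\,(T^*T+\gamma_i\beta I)^{-1}T^*, \tag{1.1}$$
where the $\gamma_i$ are distinct positive numbers and the $a_i$ are Richardson's coefficients:
$$\sum_{i=1}^n a_i=1,\qquad \sum_{i=1}^n a_i\gamma_i^{\,j}=0,\quad 1\le j\le n-1. \tag{1.2}$$
For operators with arbitrary range their estimates assume that $u\in R(|T|^p)$ for an integer $p$. We ask how far such estimates can be improved if (1.2) is given up, and how many terms the best improvement takes.

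Fix a real number $p\ge2$. We call a pair $(u,y)$ *$\delta$-admissible* if
$$u=|T|^pw,\qquad \|w\|\le1,\qquad \|Tu-y\|\le\delta .$$
If $h=\delta^{1/(p+1)}$ is an eigenvalue of $|T|$ with unit eigenvector $w$, then both pairs $(\pm h^pw,0)$ are $\delta$-admissible. Hence no method of any kind can guarantee, for all $T$, an error smaller than
$$\delta^{p/(p+1)}. \tag{1.3}$$

Melkman and Micchelli [11] showed that the optimal error in such problems is attained by a linear method. Vainikko [15] investigated which of the classical methods attain (1.3); Tikhonov's method does so for $p\le2$. Schröter and Tautenhahn [12] treated methods built from higher powers of $T^*T$.

The results known to us for combinations of ordinary Tikhonov approximations concern the order of the error. With (1.2) one obtains iterated regularization [4, 8], and $n$ terms give the order (1.3) for $p\le 2n$; see Hämarik, Palm and Raus [3]. Coefficients that depend on the data are used in rational extrapolation [1] and in the aggregation and rational conjugate gradient methods [7]. Kindermann [6] recently proved order optimality for the last two. A recent application of (1.2) is given in [5].

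For $0\le\varepsilon\le1$, let $n(p,\varepsilon)$ be the least $n$ for which there are real $a_i$ and distinct positive $\gamma_i$ such that, with $\beta=\delta^{2/(p+1)}$,
$$\|u-R_\beta y\|\le(1+\varepsilon)\,\delta^{p/(p+1)} \tag{1.4}$$
for every $T$, every $\delta>0$ and every $\delta$-admissible pair. In this paper we prove that $n(p,\varepsilon)$ is finite, even for $\varepsilon=0$, and that
$$n(p,\varepsilon)=\frac p\pi\,\log\frac1{\varepsilon+p^{-1}\log p}+O(p) \tag{1.5}$$
uniformly for $p\ge2$ and $0\le\varepsilon\le1$.

The lower bound is not confined to linear methods. Suppose the spectrum of $|T|$ contains a sequence $s_j\downarrow0$ with $s_{j+1}/s_j\to1$. For each small $\delta$ we construct one admissible pair on which *every* combination with too few terms fails. The bound therefore applies also to data-dependent choices of the coefficients and the positive parameters.

Positivity of the parameters is essential. For integer $p$ the known optimal method is $((T^*T)^{p+1}+p^{-1}\delta^2I)^{-1}(T^*T)^pT^*$ (see [11, 12]), and this splits into only $p+1$ Tikhonov operators with complex parameters.

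Two classical ideas are used. The lower bound rests on the logarithmic integral of a bounded analytic function [9]. The upper bound starts from a fast decreasing polynomial in the sense of Ivanov and Totik [10], obtained by discretizing a potential as in [14]. We prove the versions that are needed. All linear systems are assumed to be solved exactly, and no attempt is made to optimize the constant in the term $O(p)$.

## 2. Residual Functions and Richardson's Coefficients

With (1.1) we associate the *residual function*
$$F(s)=1-\sum_{i=1}^n\frac{a_is^2}{s^2+\gamma_i}.$$
Let $\mathscr F_n$ be the set of all such functions with real $a_i$ and distinct positive $\gamma_i$. By partial fractions, $\mathscr F_n$ consists of the functions $P(s^2)/\prod_{i=1}^n(s^2+\gamma_i)$ that equal $1$ at $s=0$, where $P$ is a real polynomial of degree at most $n$. We put
$$N(F)=\sup_{s>0}\frac{|1-F(s)|}{s},\qquad E(F)=\sup_{s>0}s^p|F(s)|,\qquad N_p=\frac p{p+1},\qquad E_p=\frac1{p+1}.$$
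The following estimate is standard.

**LEMMA 2.1.** *Let $F\in\mathscr F_n$ and $u=|T|^pw$. Then*
$$\|R_\beta\|\le N(F)\beta^{-1/2},\qquad \|u-R_\beta Tu\|\le E(F)\beta^{p/2}\|w\|. \tag{2.1}$$
*If $E(F)<\infty$, then after the $\gamma_i$ are multiplied by a suitable common factor, (1.4) holds with $1+\varepsilon$ replaced by*
$$\Gamma(F)=\left[\frac{E(F)}{E_p}\left(\frac{N(F)}{N_p}\right)^p\right]^{1/(p+1)}.$$

*Proof.* Let $h=\beta^{1/2}$, and let $T=U|T|$ be the polar decomposition. Then $I-R_\beta T=F(|T|/h)$ and $R_\beta=h^{-1}f(|T|/h)U^*$, where $f(s)=(1-F(s))/s$. This gives (2.1).

For an admissible pair the error is therefore at most $E(F)h^p+N(F)\delta/h$. When $h^{p+1}=N(F)\delta/(pE(F))$, this equals $\Gamma(F)\delta^{p/(p+1)}$. The corresponding $\beta$ is a constant multiple of $\delta^{2/(p+1)}$, and the constant can be absorbed in the $\gamma_i$. ∎

We first show that (1.2) must be abandoned when $p$ is large.

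**THEOREM 2.1.** *Suppose the coefficients satisfy (1.2), and that (1.4) holds for all $T$, $\delta$ and admissible pairs with a constant $\Gamma$ in place of $1+\varepsilon$. Then, whatever $n$ and the $\gamma_i$ may be,*
$$\Gamma\ge(p/14)^{p/(2p+2)}.$$

*Proof.* By [2, (2.3) and Lemma 2.1], condition (1.2) gives $F(s)=\prod_i(1+s^2/\gamma_i)^{-1}$. Take $\delta=1$ and let $T$ be multiplication by $s$ on the scalars. The pairs $(0,1)$ and $(s^p,s^{p+1})$ show that $N(F)\le\Gamma$ and $E(F)\le\Gamma$.

Put $s_1^2=e\,\Gamma^{2/p}$, so that $F(s_1)\le e^{-p/2}$. The function $\log F$ is convex in the variable $s^2$ and vanishes at $0$. Hence $F(s_0)\le e^{-1}$ for $s_0^2=2s_1^2/p$. Therefore
$$\Gamma\ge\frac{1-e^{-1}}{s_0}=(1-e^{-1})\Big(\frac p{2e}\Big)^{1/2}\Gamma^{-1/p}\ge\Big(\frac p{14}\Big)^{1/2}\Gamma^{-1/p}.\qquad∎$$

## 3. A Lower Bound for Arbitrary Coefficients

Throughout this section we assume that
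$$p^{-1}\log p\le d\le 1/10. \tag{3.1}$$
Put $a=1-3d$. Let $\mu_1$ be the probability measure consisting of a mass $1-d$ at $a$ and $d$ times Lebesgue measure on $(0,1)$. Let $\mu_2$ be the probability measure with density $s^{-2}$ on $(1,\infty)$. We define
$$\mathscr I(F)=\int\frac{|1-F(s)|^2}{s^2}\,\mu_1(ds)+\int s^{2p}|F(s)|^2\,\mu_2(ds).$$

**LEMMA 3.1.** *Let $F(s)=P(s^2)/\prod_{j=1}^m(s^2+b_j^2)$, where $m\le n$, $b_j>0$, and $P$ is any complex polynomial. If $\mathscr I(F)\le(1+d)^2$, then*
$$n>\frac p\pi\log\frac1d-7p .$$

*Proof.* Write $L=\log(1/d)$. Condition (3.1) forces $p>e$, and so $\log 10\le L\le\log p\le pd$.

The mass at $a$ gives
$$|1-F(a)|\le\frac{(1+d)(1-3d)}{1-d}\le1-d,$$
and hence
$$|F(a)|\ge d. \tag{3.2}$$
The remaining parts of $\mathscr I(F)$ give $\int_0^1|F|^2\,ds\le5/d$ and $\int_1^\infty s^{2p-2}|F|^2\,ds\le2$. In particular $F$ is bounded at infinity. With $\phi(s)=\log^+|s|$ we obtain
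$$\int_{-\infty}^\infty|F(s)|^2e^{2p\phi(s)}\frac{ds}{1+s^2}\le\frac{12}d. \tag{3.3}$$

Let $B(z)=\prod_j(z-ib_j)/(z+ib_j)$. Then $FB$ is bounded and analytic in the upper half-plane. Suppose $|z-a|=d$ and $t=\operatorname{Im}z>0$, and let $P_z(s)=t/(\pi|s-z|^2)$ be the Poisson kernel. Then
$$\log|F(z)|\le-\log|B(z)|+\int P_z\log\big(|F|e^{p\phi}\big)\,ds-p\int P_z\,\phi\,ds .$$
We estimate the three terms in turn. Since $|z|^2+b_j^2\ge2b_j|z|$,
$$-\log|B(z)|=\frac12\sum_j\log\Big(1+\frac{4b_jt}{|z-ib_j|^2}\Big)\le\sum_j\frac{2b_jt}{|z|^2-2b_jt+b_j^2}\le\frac{nt}{|z|-t}\le\frac{nt}{1-5d}.$$
Since $t\le1$ and $|\operatorname{Re}z|\le1$, we have $P_z(s)\le1/(t(1+s^2))$. By Jensen's inequality and (3.3), the second term is at most $\frac12\log(12/(td))$. Finally $|z-1|\le4d$, so the interval $[1,2]$ alone gives
$$\int P_z\,\phi\,ds\ge\frac t\pi\int_0^1\frac{r-r^2/2}{(r+4d)^2}\,dr\ge\frac t\pi\Big(\log\frac1{4d}-\frac32\Big)\ge\frac t\pi(L-3).$$

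The same estimates apply to $\overline{F(\bar z)}$. Thus at all nonreal points of the circle $|z-a|=d$,
$$\log|F(z)|\le|t|\Big[\frac n{1-5d}-\frac p\pi(L-3)\Big]+\frac12\log\frac{12}{|t|d}.$$
The function $\log|F|$ is subharmonic in a neighborhood of the closed disc. On the circle, $|t|$ has mean $2d/\pi$ and $\log(1/|t|)$ has mean $\log(2/d)$. Using (3.2) and $\frac12\log(24/d^2)\le2L$, we find
$$-L\le\frac{2d}\pi\Big[\frac n{1-5d}-\frac p\pi(L-3)\Big]+2L .$$
As $L\le pd$ and $3/\pi+3\pi/2<6$, this gives $n\ge(1-5d)(pL/\pi-6p)$. The lemma follows because $5dL<\pi$. ∎

The measures $\mu_1$ and $\mu_2$ do not depend on $F$. This is what allows one example to defeat all choices of parameters and coefficients.

**THEOREM 3.1.** *Suppose $\sigma(|T|)$ contains a sequence $s_j\downarrow0$ with $s_{j+1}/s_j\to1$. Assume (3.1), let $n\le(p/\pi)\log(1/d)-7p$, and let $q$ be a fixed nonnegative integer. Then for every sufficiently small $\delta$ there is a $\delta$-admissible pair $(u,y)$ such that*
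$$\Big\|u-P(T^*T)\prod_{i=1}^m(T^*T+\beta_iI)^{-1}T^*y\Big\|>(1+d)\,\delta^{p/(p+1)} \tag{3.4}$$
*for all $m\le n$, all positive $\beta_1,\dots,\beta_m$, distinct or not, and all polynomials $P$ of degree at most $q$.*

*Proof.* Put $h=\delta^{1/(p+1)}$. Every open interval in $(0,\infty)$ meets $\sigma(|T|/h)$ for all small $h$, and then has a nonzero spectral subspace.

Approximate $\mu_1$ and $\mu_2$ by finitely supported measures, and combine unit vectors from the spectral subspaces of small disjoint intervals about the atoms. A diagonal argument produces unit vectors $e_h$ and $w_h$ whose spectral measures $\mu_{1,h}$ and $\mu_{2,h}$ with respect to $|T|/h$ converge weakly to $\mu_1$ and $\mu_2$ as $h\to0$. These measures have compact supports in $(0,1)$ and $(1,\infty)$, respectively. Set
$$u=|T|^pw_h,\qquad y=Tu+\delta\,Ue_h .$$
This pair is $\delta$-admissible.

Given $S(x)=P(x)/\prod_i(x+\beta_i)$, put $F(s)=1-h^2s^2S(h^2s^2)$. Then
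$$u-S(T^*T)T^*y=F(|T|/h)\,u-\delta\,|T|S(T^*T)e_h .$$
The two terms are orthogonal, and $\delta/h=h^p$. The square of the left side of (3.4) is therefore $h^{2p}\mathscr I_h(F)$, where $\mathscr I_h$ is formed like $\mathscr I$ from $\mu_{1,h}$ and $\mu_{2,h}$.

Suppose (3.4) fails along a sequence $h\to0$. We then have functions $F_h(s)=P_h(s^2)/D_h(s^2)$ with $\mathscr I_h(F_h)\le(1+d)^2$, where
$$\deg P_h\le\max(n,q+1),\qquad D_h(x)=\prod_{i=1}^n(\tau_{i,h}x+1-\tau_{i,h}),\quad 0\le\tau_{i,h}\le1 .$$
Along a subsequence, $D_h$ tends to a polynomial of the same form, which is positive on $(0,\infty)$.

The integrals $\int_{[1,2]}|P_h(s^2)|^2\,\mu_{2,h}(ds)$ are bounded, and the Gram matrices of the relevant monomials for these measures tend to a positive definite matrix. Hence the coefficients of $P_h$ are bounded. Along a further subsequence, $F_h$ therefore converges to a rational function $F$, uniformly on compact subsets of $(0,\infty)$.

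Inserting continuous cutoffs with compact support in the integrals and passing to the limit, we get $\mathscr I(F)\le(1+d)^2$. In particular $F$ has no pole at $0$. It thus has the form required in Lemma 3.1, and that lemma contradicts the assumption on $n$. ∎

The hypothesis on $T$ holds, for example, if $T$ is compact with singular values asymptotic to $cj^{-\alpha}$, where $c,\alpha>0$. Since $q$ is arbitrary, a fixed number of additional multiplications by $T^*T$ does not help.

## 4. Combinations with Optimal Accuracy

By Lemma 2.1 it suffices to find $F\in\mathscr F_n$ with
$$|1-F(s)|\le N_ps,\qquad|F(s)|\le E_ps^{-p},\qquad s>0. \tag{4.1}$$
The line $1-N_ps$ is tangent to the curve $E_ps^{-p}$ at $s=1$, so (4.1) leaves no room at that point. We shall take $F=\Psi\chi$. The factor $\Psi$ has degree $O(p)$ and passes through the point of tangency. The factor $\chi$ supplies the decay and accounts for the leading term in (1.5).

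We use the variable
$$v=\frac{s^2-1}{s^2+1}\in(-1,1),\qquad s=\frac{1+v}{\sqrt{1-v^2}},\qquad s^{-1}=\frac{1-v}{\sqrt{1-v^2}},$$
and note that
$$s\ge(1+v)(1+v^2/2). \tag{4.2}$$
We put $\omega(v)=v^2(1+v)$. The letter $C$ denotes absolute constants, and $C_A$ denotes constants depending only on $A$.

**LEMMA 4.1.** *Let $A\ge1$ and $(Ap)^{-1}\log p\le d\le1/2$. There are a point $v_0\in[1.04d,1.06d]$ and a polynomial $K$ of degree at most $(p/\pi)\log(1/d)+C_Ap$ such that $K(v_0)=1$ and*
$$0\le K(v)\le e^{C_Apd}\min(1,s^{-p}),\qquad-1<v<1 .$$

*Proof.* Let $V(\theta)$ be the mean of $-p\,(\sin t)_+$ over $|t-\theta|\le d$. Then $|V(\theta)+p(\sin\theta)_+|\le pd$. Write $V=V_0+\sum_{j\ge1}V_j$, where $V_j$ is the Fourier component of frequency $j$. From
$$(\sin\theta)_+=\frac1\pi+\frac{\sin\theta}2-\frac2\pi\sum_{j\ge1}\frac{\cos2j\theta}{4j^2-1}$$
we obtain
$$\sum_{j\ge1}j\|V_j\|_\infty\le\frac p2+\frac p\pi\sum_{j\ge1}\frac{4j}{4j^2-1}\min\Big(1,\frac1{2jd}\Big)\le\frac p\pi\log\frac1d+Cp .$$
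Let $m$ be the least integer exceeding both $\sum_j j\|V_j\|_\infty$ and $1/d$. Then $2\le m\le(p/\pi)\log(1/d)+C_Ap$, and $\log2m\le C_Apd$.

The measure $\mu$ on the circle with density $(m-\sum_jjV_j(t))/2\pi$ is positive and has mass $m$. If $\tilde V$ is the harmonic extension of $V$ to the unit disc, termwise integration gives
$$2\int\log|1-ze^{-it}|\,\mu(dt)=\tilde V(z)-V_0,\qquad|z|<1 .$$
Divide the circle into $m$ arcs of $\mu$-measure one, choose a point $t_j$ in each, and set
$$Q(z)=e^{V_0}\prod_{j=1}^m|1-ze^{-it_j}|^2 .$$
Let $r=1-1/m$. For $|z|=r$, the function $t\mapsto\log|1-ze^{-it}|$ has total variation $2\log\frac{1+r}{1-r}\le2\log2m$. Hence
$$|\log Q(z)-\tilde V(z)|\le4\log2m,\qquad|z|=r. \tag{4.3}$$
Moreover,
$$|\tilde V(re^{i\theta})-V(\theta)|\le(1-r)\sum_j j\|V_j\|_\infty\le1,\qquad Q(e^{i\theta})\le r^{-m}Q(re^{i\theta})\le4Q(re^{i\theta}).$$
With $\kappa=4\log2m+3$, it follows that
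$$\Delta(\theta)=V(\theta)+\kappa-\log Q(e^{i\theta})\ge0 .$$

By (4.3), the Poisson integral of $\Delta$ is at most $2\kappa$ on $|z|=r$. The arc $[\arcsin1.04d,\arcsin1.06d]$ has length at least $1/(50m)$. Its harmonic measure, at the point of $|z|=r$ nearest its midpoint, therefore exceeds an absolute positive constant. Hence $\Delta(\theta_0)\le C\kappa$ for some $\theta_0$ in this arc. We have shown that
$$Q(e^{i\theta})\le e^{C_Apd-p(\sin\theta)_+}\quad\text{for all }\theta,\qquad Q(e^{i\theta_0})\ge e^{-C_Apd}.$$

The sum $Q(e^{i\theta})+Q(e^{i(\pi-\theta)})$ is a polynomial of degree at most $m$ in $v=\sin\theta$. Multiply it by $(1-v^2)^{\lceil p/2\rceil}$ and normalize at $v_0=\sin\theta_0$ to obtain $K$. The required bound follows from $(1-v_0^2)^{\lceil p/2\rceil}\ge e^{-Cpd}$ and
$$(1-v^2)^{p/2}e^{-pv}=s^{-p}\big((1+v)e^{-v}\big)^p\le s^{-p}.\qquad∎$$

We shall twice use the following elementary facts. Let $\mathscr T_l$ be the Chebyshev polynomial of degree $l$. For $|c|\le1$ and $0<\rho\le1$ put
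$$J(v)=\left[\frac{\mathscr T_l\big(1+(\rho^2-(v-c)^2)/4\big)}{\mathscr T_l(1+\rho^2/4)}\right]^2 .$$
This nonnegative polynomial has degree $4l$. Since $1+\rho^2/4\ge\cosh(\rho/2)$,
$$J(c)=1,\qquad J(v)\le4e^{-l\rho}\quad\text{if }|v|\le1,\ |v-c|\ge\rho. \tag{4.4}$$
Also, by Markov's inequality, a polynomial $Y$ of degree $\nu\ge1$ that is nonnegative on $[-1,1]$ satisfies
$$\int_{-1}^1Y\ge(4\nu^2)^{-1}\max_{[-1,1]}Y. \tag{4.5}$$

**LEMMA 4.2.** *Let $A$ and $d$ be as in Lemma 4.1, and let $j\ge0$ be an integer. There are an integer $n\le(p/\pi)\log(1/d)+C_Ap+j$ and a function $\chi$ on $[-1,1]$ such that*

(a) *$|\chi-1|\le p^{-A}\omega$ on $[-1,d]$;*

(b) *$0\le\chi\le1+p^{-A}$ on $[-1,1]$;*

(c) *$\chi\le p^{-A}s^{-p}$ on $[1.1d,1)$;*

(d) *$\Psi\chi$, as a function of $s$, belongs to $\mathscr F_n$ for every real polynomial $\Psi(v)$ of degree at most $j$ with $\Psi(-1)=1$.*

*Proof.* Let $\tau=p^{-A}/C_0$, where $C_0$ is a large absolute constant. Take $J$ with $c=v_0$, $\rho=d/25$ and $l=\lceil Lp\rceil$, where $L\ge1$ is to be chosen. Put $Y=KJ$ and $\nu=\deg Y\le C_ALp^2$.

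By (4.4) and (4.5), outside $(d,1.1d)$ we have
$$Y(v)\Big/\int_{-1}^1Y\le16\nu^2e^{(C_A-L/25)pd}\min(1,s^{-p}).$$
Since $pd\ge A^{-1}\log p$ and $p\ge2$, we can fix $L$, depending only on $A$, so that the right side is at most $\tau\nu^{-4}\min(1,s^{-p})$. Define
$$\chi_0(v)=\int_v^1Y\Big/\int_{-1}^1Y .$$
Then $0\le\chi_0\le1$, and $\chi_0\le\tau s^{-p}$ on $[1.1d,1)$. On $[-1,d]$, Markov's inequality applied to $\chi_0'$ shows that $\chi_0-1$ and its first three derivatives are bounded by $4\tau$.

Let $n=\nu+j+3$, which satisfies the asserted bound, and put
$$D(v)=\prod_{i=1}^n\Big(1+\frac{(\gamma_i-1)(1-v)}2\Big)=\prod_{i=1}^n\frac{s^2+\gamma_i}{s^2+1}.$$
Choose distinct $\gamma_i$ so close to $1$ that two conditions hold. First, $|1/D-1|\le\tau$ on $[-1,1]$. Second, with $f=\chi_0/D$, the function $f-1$ and its first three derivatives are bounded by $5\tau$ on $[-1,d]$.

Let $q$ be the polynomial of degree at most two for which $\chi=qf$ satisfies
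$$\chi(-1)=\chi(0)=1,\qquad\chi'(0)=0 .$$
The coefficients of $q-1$ are at most $C\tau$ in modulus. Consequently $|\chi-\chi_0|\le C\tau\chi_0$ on $[-1,1]$, and $|\chi'''|\le C\tau$ on $[-1,d]$. For large $C_0$, the first estimate gives (b) and (c). The second gives (a), by the Hermite remainder formula $\chi(v)-1=\chi'''(\xi)\,\omega(v)/6$.

Finally, $\Psi q\chi_0$ has degree at most $n$ in $v$. Thus $\Psi\chi=P(s^2)/\prod_i(s^2+\gamma_i)$ with $\deg P\le n$, and its value at $s=0$ is $1$. ∎

For a real function $f$ of $v$, we measure the room left in (4.1) by the function
$$M(f)=\min\{N_ps-|1-f|,\ E_ps^{-p}-|f|\}.$$
At each point, $M$ is concave in $f$, and $|M(f)-M(g)|\le|f-g|$.

**LEMMA 4.3.** *There is an absolute constant $A_0\ge7$ with the following property. For each $p\ge2$ there are a number $d$ with*
$$p^{-1}\max(1,A_0^{-1}\log p)\le d\le1/2$$
*and a real polynomial $\Psi$ of degree at most $A_0p$ such that $\Psi(-1)=1$, $|\Psi|\le1$ on $[-1,1]$, and*
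$$M(\Psi)\ge p^{-A_0}\omega\quad\text{on }(-1,1.1d].$$

*Proof.* Let $\ell(v)=1-N_p(1+v)=E_p(1-pv)$. Then $|\ell|\le1$, and by (4.2)
$$N_ps-|1-\ell|\ge\omega/3,\qquad-1<v<1. \tag{4.6}$$
For $v\le1/p$ we have $0\le\ell\le E_p(1-v)^p$ and $(1-v)^p\ge1/4$. Since also $s^{-p}\ge(1-v)^p(1+pv^2/2)$, it follows that $E_ps^{-p}-\ell\ge v^2/12$. Thus
$$M(\ell)\ge\omega/24,\qquad-1<v\le1/p. \tag{4.7}$$

On $[1/p,1.1/p]$ we have $|\ell|\le E_p/10$ and $s^{-p}\ge(1-1.1/p)^p>1/5$. Hence $M(\ell)\ge E_p\omega/24\ge p^{-7}\omega$ on $(-1,1.1/p]$. For $p$ below any fixed bound we may therefore take $\Psi=\ell$ and $d=1/p$, enlarging $A_0$ if necessary. From now on we assume that $p$ is large.

Let $m=\lceil\log p\rceil$, let $k$ be the least odd integer with $k\ge p/m$, and put
$$\lambda=\frac p{km},\qquad d=\frac1{5k}.$$
For large $p$ we have $3/4\le\lambda\le1$, $k\ge48$, $4\le2^m\le p$, and $d\ge(10p)^{-1}\log p\ge1/p$. With $\theta=\arcsin v$, define
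$$G(v)=E_p(1-\lambda\sin k\theta)^m .$$
As $k$ is odd, $G$ is a polynomial in $v$ of degree $km\le2p$, and $0\le G\le1$ on $[-1,1]$. We claim that
$$s^{-p}\ge\frac1p,\qquad\ell\le G\le E_ps^{-p}-\frac{v^2}{3p}\qquad\text{for }|v|\le2d. \tag{4.8}$$

In this range $|k\theta|\le1/2$, $p\theta^2\le1$ and $|\log s-\theta|\le\theta^2$. Hence
$$s^{-p}\ge e^{-p\theta-p\theta^2}\ge e^{-m/2-1}\ge1/p .$$
For $|\varphi|\le1/2$,
$$\frac{d^2}{d\varphi^2}\log(1-\lambda\sin\varphi)=\frac{\lambda(\sin\varphi-\lambda)}{(1-\lambda\sin\varphi)^2}\le-\frac1{12}.$$
Therefore
$$\log(G/E_p)\le-p\theta-mk^2\theta^2/24\le-p\theta-2p\theta^2 ,$$
and so $G\le E_ps^{-p}e^{-p\theta^2}$. Since $1-e^{-p\theta^2}\ge pv^2/2$, this gives the upper bound for $G$.

For $v\ge0$, the inequality $G\ge\ell$ follows from Bernoulli's inequality and $\sin k\theta\le kv$. For $v<0$ put $\psi=-k\theta\in(0,1/2]$. Then
$$(1+\lambda\sin\psi)^m\ge1+m\lambda\big(\sin\psi+\tfrac38\sin^2\psi\big)\ge1+m\lambda\psi\ge1-pv .$$
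This proves (4.8).

Now take $J$ with $c=-d$, $\rho=d$ and $l=\lceil Lp\rceil$, and put $\eta(v)=\int_v^1J\big/\int_{-1}^1J$. Then $0\le\eta\le1$. If $L$ is a large absolute constant, (4.4) and (4.5) give
$$1-\eta\le p^{-4}(1+v)\ \text{ on }[-1,-2d],\qquad\eta\le p^{-4}\ \text{ on }[0,1].$$
Set
$$\Psi=\eta\ell+(1-\eta)G .$$
This polynomial has degree at most $Cp$, and it satisfies $\Psi(-1)=1$ and $|\Psi|\le1$.

For $v\le-2d$ we have $|\Psi-\ell|\le p^{-4}(1+v)\le p^{-2}\omega$. By (4.7), $M(\Psi)\ge(1/24-p^{-2})\omega$ there.

For $|v|\le2d$ we have $\ell\le\Psi\le G\le1$. Also $\Psi\ge-p^{-4}$, because $G\ge0$ everywhere and $\ell\ge0$ for $v\le0$. By (4.6) and (4.8),
$$N_ps-|1-\Psi|\ge\frac\omega3,\qquad E_ps^{-p}-\Psi\ge\frac{v^2}{3p},\qquad E_ps^{-p}+\Psi\ge\frac1{p(p+1)}-\frac1{p^4}.$$
Thus $M(\Psi)\ge p^{-3}\omega$ on $(-1,2d]$ for large $p$. ∎

We can now show that the optimal bound is attained exactly.

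**THEOREM 4.1.** *For each $p\ge2$ there is a combination (1.1), with coefficients and ratios $\gamma_i$ depending only on $p$ and with*
$$n\le\frac p\pi\log\frac p{\log p}+Cp,$$
*such that for every $T$, every $\beta>0$ and every $b\in\mathscr D(T^\dagger)$ with $T^\dagger b=|T|^pw$,*
$$\|R_\beta\|\le\frac p{p+1}\,\beta^{-1/2},\qquad\|T^\dagger b-R_\beta b\|\le\frac{\beta^{p/2}}{p+1}\,\|w\|. \tag{4.9}$$
*Moreover, (1.4) holds with $\varepsilon=0$.*

*Proof.* Take $d$ and $\Psi$ from Lemma 4.3. Take $\chi$ from Lemma 4.2 with $A=A_0+5$ and $j=\deg\Psi$. Then $F=\Psi\chi\in\mathscr F_n$ with $n$ as stated. We show that $M(F)\ge0$.

On $(-1,d]$ this follows from $|F-\Psi|\le p^{-A}\omega\le M(\Psi)$.

For $v\ge d\ge1/p$, inequality (4.2) gives
$$N_ps\ge1+v^2/2\ge1+p^{-3}. \tag{4.10}$$

On $[d,1.1d]$ we have $M(\Psi)\ge p^{-A_0-2}$. By (4.10) and $E_ps^{-p}\ge M(\Psi)$, the same bound holds for $M(0)$. By concavity it holds for $M(\Psi\min(\chi,1))$. The function $F$ differs from $\Psi\min(\chi,1)$ by at most $p^{-A}$, so $M(F)\ge0$ on this interval.

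On $[1.1d,1)$ we have $|F|\le p^{-A}s^{-p}\le E_ps^{-p}$, and (4.10) gives $|1-F|\le1+p^{-A}\le N_ps$.

Thus (4.1) holds. Since $T^*b=T^*TT^\dagger b$, (4.9) follows from (2.1). For $\beta=\delta^{2/(p+1)}$, the error on an admissible pair is at most $(E_p+N_p)\delta^{p/(p+1)}=\delta^{p/(p+1)}$. ∎

The estimates (4.9) cannot be improved. Suppose $h=\beta^{1/2}$ is an eigenvalue of $|T|$ with unit eigenvector $w$, and let $u=h^pw$. Every linear operator $R$ with $\|R\|\le N_p/h$ satisfies
$$\|u-RTu\|\ge h^p-N_ph^p=E_ph^p .$$
In this case $R_\beta$ solves Stechkin's problem [13] of best approximation of $T^\dagger$, on the given class, by operators of prescribed norm.

The ratios $\gamma_i$ in Lemma 4.2 are close together, so the coefficients $a_i$ may be large. The proof also works with $D=1$. It then gives the same bounds for a method that makes $n$ successive solves with the single operator $T^*T+\beta I$.

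**THEOREM 4.2.** *There is an absolute constant $C$ such that for all $p\ge2$ and $0\le\varepsilon\le1$,*
$$-7p<n(p,\varepsilon)-\frac p\pi\log\frac1{\varepsilon+p^{-1}\log p}\le Cp .$$

*Proof.* For the lower bound put $d=\varepsilon+p^{-1}\log p$. If $d>1/10$ there is nothing to prove. Otherwise apply Theorem 3.1, with $q=n$, to a diagonal operator with entries $1/j$.

If $\varepsilon<14p^{-1}\log p$, the upper bound follows from Theorem 4.1. Otherwise put $d=\varepsilon/14$, and let $F=\chi$ be given by Lemma 4.2 with $A=1$ and $j=0$. This uses at most $(p/\pi)\log(14/\varepsilon)+Cp$ terms, which is within the asserted bound.

For $v\le d$ we have $|1-F|\le\omega\le s$, and for $v\ge d$ we have $|1-F|\le1\le s$. Thus $N(F)\le1$. Since $\log s\le2d$ for $v\le1.1d$, properties (b) and (c) give $E(F)\le2e^{2pd}$. Hence
$$\Gamma(F)\le\big(2e(p+1)e^{2pd}\big)^{1/(p+1)}\le e^{7d}=e^{\varepsilon/2}\le1+\varepsilon,$$
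where we used $\log(2e(p+1))\le5\log p\le5pd$. Lemma 2.1 completes the proof. ∎

## 5. Unbounded Operators

As in [2], the results extend to a closed, densely defined operator $T$. In (1.1) each term is replaced by its bounded extension $a_iT^*(TT^*+\gamma_i\beta I)^{-1}$, and the source elements $w$ are taken in $\mathscr D(|T|^{p+1})$.

The proof of Lemma 2.1 uses only the polar decomposition and the spectral theorem. The inequalities for $F$ were established on the whole half-line $s>0$. The upper bounds therefore hold with the same coefficients and constants.

In Theorem 3.1 the vectors $e_h$ and $w_h$ have compact spectral support, so every expression in its proof remains defined. That theorem is thus valid for closed operators under the same spectral hypothesis.

## 6. Numerical Illustration

For small $p$, optimal methods can be written down directly. Let $p=4$ and $X=\beta(T^*T+\beta I)^{-1}$, and consider
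$$R_\beta=\beta^{-1}\Big(X+X^2+\tfrac45X^3+4X^4-\tfrac{48}5X^5\Big)T^* .$$
This is the form with one repeated parameter, and it needs one factorization and five solves. Its residual function is
$$F=\tfrac1{20}(1-v)^2c(v),\qquad c(v)=4-8v-v^2+6v^3 .$$
We have
$$5s^4F=\tfrac14(1+v)^2c(v)=1-\tfrac14v^2(1-v)(13+17v+6v^2).$$
The last quadratic is positive and $c\ge-1$ on $[-1,1]$, so $E(F)=1/5$. Also
$$\frac{5(1-F)}s=\sqrt{1-v^2}\,\Big[4-\tfrac14v^2(19-19v+6v^2)\Big].$$
The bracket lies between $4-11v^2$ and $4$. It can fall below $-4$ only if $v^2>8/11$, and then the product has modulus at most $7\sqrt{3/11}<4$. Hence $N(F)=4/5$, and (4.9) holds.

For comparison, two Richardson extrapolations with the ratios $1,\frac12,\frac14$ used in [2] give
$$F(s)=\big[(1+s^2)(1+2s^2)(1+4s^2)\big]^{-1}.$$
Evaluation at $s=1$ and $s=0.4$ shows that $E(F)\ge1/30$ and $N(F)>1.5$.

When $\sigma(|T|)=[0,1]$ and $\beta$ is small, the bounds (2.1) are sharp for both methods. For a prescribed value of $\|R_\beta\|$, the worst error on exact data is then proportional to $E(F)N(F)^4$:

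| Method | $E(F)N(F)^4$ |
|---|---|
| Two Richardson extrapolations | $>0.168$ |
| The five-solve method above | $0.08192$ |
| Best possible for any linear operator | $4^4/5^5=0.08192$ |

At equal operator norm, the optimal method thus has less than half the worst-case error of this Richardson scheme.
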